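\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{algo}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{claim}[thm]{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\prox}{prox}

\begin{document}
\title[Dykstra splitting with a moving center]{Dykstra splitting and the proximal point algorithm without an inner stopping rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the method that minimizes a sum of $r$ closed convex functions by Dykstra's splitting, and moves the proximal center after a prescribed list of steps. Suppose the lists are drawn independently from a fixed distribution with finite support, and each list contains every function. We show that if $r\geq3$, there is always a finite dimensional problem with a primal-dual solution on which the centers diverge exponentially, almost surely. Hence the multi-block ADMM with unit multiplier step can diverge on convex problems under every fixed order of the blocks, including symmetric and repeated sweeps, and under random permutations. When a primal-dual solution exists, the method does converge in two cases: for $r=2$ with any one fixed list containing both functions, and for every $r$ when the lists are excursions of a random walk on an undirected graph that visit each function with probability greater than $2/3$. The constant $2/3$ is sharp in the mean square sense.
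\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In what follows, $X$ is a real Hilbert space of finite dimension, and the functions $h_1,\dots,h_r:X\to\R\cup\{\infty\}$ are closed, proper and convex. We are interested in the problem
\begin{equation}\label{eq:P}
\min_{x\in X}\ \sum_{i=1}^r h_i(x).
\end{equation}
Pang \cite{Pan17} proposed to solve \eqref{eq:P} by a proximal point algorithm whose subproblems are handled by Dykstra's splitting. We ask whether the proximal center can be moved after a prescribed amount of work, with no test of accuracy.

\subsection{Dykstra's splitting}

Given a center $c\in X$, Dykstra's splitting solves
\begin{equation}\label{eq:sub}
\min_{x\in X}\ \frac12\|x-c\|^2+\sum_{i=1}^r h_i(x)
\end{equation}
using the proximal mapping of one $h_i$ at a time. For indicator functions it goes back to \cite{Dyk83,BD86}, and it was identified as block minimization on the dual in \cite{Han88,GM89}. General convex functions were treated in \cite{Han89,BC08}. It is proved in \cite{Pan17} that no constraint qualification is needed, and that the order is arbitrary as long as every function is used in each cycle of some bounded length.

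\subsection{Proximal point algorithm}

The proximal point algorithm \cite{Roc76} repeatedly replaces $c$ by an approximate solution of \eqref{eq:sub}. In \cite{Han89,Pan17}, the center is moved once the optimality conditions hold within a tolerance that tends to zero. This gives no bound on the number of Dykstra steps per center. On the other hand, if $r=2$ and the dual variables are carried over, a single sweep per center gives the Douglas--Rachford method \cite{LM79}. One may therefore hope that for larger $r$, enough sweeps in a well chosen order will do.

\subsection{The multi-block ADMM}

On the dual side, moving the center is the multiplier update of the ADMM (see Remark \ref{rem:admm}). One cyclic sweep over three blocks can diverge on a linear system \cite{CHYY16}. One remedy is to add a correction step \cite{HTY12}. Two other remedies change only the order.

The first uses symmetric Gauss--Seidel sweeps such as $1,3,2,3$. Its convergence theory requires the blocks that are updated twice to be linear or quadratic \cite{STY15,LST16}. The second uses a fresh random permutation in each sweep. Its expected iterates converge for linear systems \cite{SLY20} and for quadratic problems \cite{CLLY19}, whereas two variants that sample with replacement were observed in \cite{SLY20} to diverge. We know of no earlier result deciding whether either remedy works for general convex blocks.

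\subsection{Other methods for sums of functions}

A fixed number of warm started inner steps, combined with averaging, was analyzed for a two-block primal-dual scheme in \cite{CL19}. Independent sampling of blocks with a shortened multiplier step was studied in \cite{GXZ19}. When the functions are visited along a Markov chain, the incremental subgradient method of \cite{RNV09} needs vanishing step sizes for exact convergence, and the Walkman method \cite{Mao20} is analyzed for smooth local functions with a large penalty parameter.

\subsection{Contributions of this paper}

We call the list of indices used at one center a \emph{word}. The words are drawn independently from one distribution, which may be a point mass. Our main result is in Section \ref{sec:div}.
\begin{itemize}
\item[(A)] Let $r\ge3$. If there are finitely many possible words and each contains every index, then on some problem with a primal-dual solution, the centers diverge exponentially with probability one.
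\end{itemize}
This covers every fixed order, and any fixed number of symmetric or randomly permuted sweeps. For the last two, the examples lie in $\R^4$ and consist of two subspaces and one nonquadratic function.

Sections \ref{sec:alg} and \ref{sec:walk} give positive results, assuming a primal-dual solution exists.
\begin{itemize}
\item[(B)] For $r=2$, every fixed word containing both indices gives convergence.
\item[(C)] For any $r$, convergence holds almost surely if the words are the excursions of a random walk on a weighted undirected graph, and each index appears in a word with probability greater than $2/3$. The expected squared residuals are then summable, and this fails on some problem if one of the probabilities is at most $2/3$.
\end{itemize}
No smoothness, strong convexity or condition on the step size is needed in (B) or (C). By (A) and (C), sampling with replacement is safe with a little over $2r$ steps per center on average, while no fixed number of random permutations is safe.

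We treat one function per step and full moves of the center. Unlike the results of \cite{Pan17}, (B) and (C) need a dual solution.

\subsection{Notation}

We write $h^*$ for the conjugate of $h$, and $\prox_h(u)$ for the minimizer of $h+\frac12\|\cdot-u\|^2$. A \emph{KKT pair}, or primal-dual solution, is a point $(x^*,z^*)\in X\times X^r$ with $z_i^*\in\partial h_i(x^*)$ and $\sum_i z_i^*=0$. Such an $x^*$ solves \eqref{eq:P}. The indices in a word are its \emph{letters}.

\section{Dykstra splitting with a moving center}\label{sec:alg}

\subsection{Algorithm description and commentary}

Let $\mathcal D$ be a probability distribution on finite words in the letters $1,\dots,r$.

\begin{algo}\label{alg}
(Dykstra splitting with a moving center)\upshape

01\quad Choose $c_0\in X$ and $z^0\in X^r$, and set $z=z^0$.

02\quad For $k=0,1,2,\dots$

03\qquad Draw a word $\omega_k$ from $\mathcal D$, independently of the past.

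04\qquad Set $x=c_k-\sum_i z_i$.

05\qquad For each letter $i$ of $\omega_k$, from left to right

06\qquad\quad Set $u=x+z_i$, then $x=\prox_{h_i}(u)$, then $z_i=u-x$.

07\qquad End For

08\qquad Set $c_{k+1}=x$ and $z^{k+1}=z$.

09\quad End For
\end{algo}

We call line 6 a \emph{step}, and one pass through lines 3 to 8 a \emph{round}. After a step with letter $i$, we have $z_i\in\partial h_i(x)$. The equation $x+\sum_iz_i=c_k$ holds throughout round $k$. With $c_{-1}:=c_0+\sum_iz_i^0$, it follows that
\begin{equation}\label{eq:s}
s_k:=\sum_i z_i^k=c_{k-1}-c_k,\quad\text{and round $k$ starts at }x=2c_k-c_{k-1}.
\end{equation}
If $h_i$ is the indicator function of a subspace and $z_i^0=0$, then $z_i$ stays orthogonal to the subspace, so a step with letter $i$ projects $x$ onto it.

\begin{rem}\label{rem:admm}
(ADMM form) The dual of \eqref{eq:P} is to minimize $\sum_ih_i^*(z_i)$ subject to $\sum_iz_i=0$. Line 6 minimizes its augmented Lagrangian
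\[
\textstyle\sum_ih_i^*(z_i)-\langle c_k,\sum_iz_i\rangle+\frac12\|\sum_iz_i\|^2
\]
over one block, and line 8 is the multiplier update with unit step. Other penalty parameters amount to scaling the $h_i$.
\end{rem}

\begin{rem}\label{rem:shift}
(Shifting a KKT pair to the origin) Let $(x^*,z^*)$ be a KKT pair. Replacing $h_i$ by $h_i(x^*+\cdot)-h_i(x^*)-\langle z_i^*,\cdot\rangle$ translates the iterates by $-(x^*,z^*)$. After this shift, $h_i\ge0$ and $h_i^*\ge0$.
\end{rem}

\begin{claim}\label{claim:descent}
A step with letter $i$ from $(x,z_i)$ to $(x^+,z_i^+)$ satisfies
\[
\|x^+\|^2+2h_i^*(z_i^+)\le\|x\|^2+2h_i^*(z_i)-\|x^+-x\|^2 .
\]
In particular, $\Psi:=\|x\|^2+2\sum_ih_i^*(z_i)$ is nonincreasing within a round.
\end{claim}
\begin{proof}
We have $x^+\in\partial h_i^*(z_i^+)$ and $z_i-z_i^+=x^+-x$. Hence $h_i^*(z_i)\ge h_i^*(z_i^+)+\langle x^+,x^+-x\rangle$, which is the stated inequality.
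\end{proof}

\subsection{Convergence for two functions}

The next proof adapts the usual estimate for the proximal gradient method \cite{BT09}.

\begin{thm}\label{thm:two}
(Two functions) Let $r=2$, and let the same word, containing both letters, be used in every round. If a KKT pair exists, then $c_k$ converges to a solution of \eqref{eq:P}.
\end{thm}
\begin{proof}
An immediately repeated letter within a word has no effect. So we may assume that the word is $(12)^K$ or $(12)^K1$, with $K\ge1$. The first step uses $u=c-z_2$, so a round is a continuous map $T:(c,z_2)\mapsto(c',z_2')$.

Shift a KKT pair to the origin. Suppose one pair of steps $12$ produces $(\hat x,z_1^+)$ and then $(x^+,z_2^+)$. Then $z_2=c-\hat x-z_1^+$, $h_1^*(z_1^+)\le\langle\hat x,z_1^+\rangle$ and $h_2^*(z_2^+)\le\langle x^+,z_2^+\rangle$. Hence
\[
\|z_2^+\|^2+\|x^+\|^2+2h_2^*(z_2^+)\le\|z_2+\hat x\|^2\le\|z_2\|^2+\|c\|^2-\|c-\hat x\|^2-2h_1^*(z_1^+).
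\]
Let $x^1,x^2,\dots$ be the points produced in the round. We add the inequalities for the $K$ pairs, and use Claim \ref{claim:descent} and $\Psi\geq\|c'\|^2$ to get
\begin{equation}\label{eq:two}
K\|c'\|^2+\|z_2'\|^2+D(c,z_2)\le K\|c\|^2+\|z_2\|^2,
\end{equation}
where $D(c,z_2):=\|c-x^1\|^2+\sum_{t\ge3}\|x^t-x^{t-1}\|^2$ is continuous.

So the iterates are bounded and $D$ vanishes at each cluster point. Let $(c,z_2)$ be one. Then $(c',z_2')=T(c,z_2)$ is another. From $D(c,z_2)=0$ we get $z_2'\in\partial h_2(c')$, and from $D(c',z_2')=0$ we get $-z_2'\in\partial h_1(c')$. Applying \eqref{eq:two} with this KKT pair shows that the whole sequence converges to it.
\end{proof}

\section{Divergence for three or more functions}\label{sec:div}

\begin{assumption}\label{ass}
The distribution $\mathcal D$ has finite support, and every word in its support contains each of the letters $1,\dots,r$.
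\end{assumption}

Such orders satisfy the requirement of \cite{Pan17} for solving \eqref{eq:sub}.

\begin{thm}\label{thm:main}
(Divergence) Let $r\ge3$ and let Assumption \ref{ass} hold. There are a finite dimensional space $X$, closed proper convex functions $h_1,\dots,h_r$, a point $c_0$ and a number $\gamma>0$ with the following properties.
\begin{enumerate}
\item[(i)] The origin is a KKT pair, and $0$ is the only solution of \eqref{eq:P}.
\item[(ii)] All but at most one of the $h_i$ are indicator functions of subspaces.
\item[(iii)] If Algorithm \ref{alg} starts from $c_0$ and $z^0=0$, then almost surely
\[
\|c_k\|+\|c_{k+1}\|\ge e^{\gamma k}\quad\text{for all large }k.
\]
\end{enumerate}
\end{thm}

We take $h_i=0$ for $i\ge4$ and delete these letters, so $r=3$ in the rest of this section.

The main example is an instance of parametric resonance, which we analyze by the classical method of averaging. A coordinate $p$ of the center and a dual coordinate $q$ form a slow, almost undamped oscillator. Its frequency depends on how fast $q$ accumulates during a round. If the letter following a $3$ is correlated with the letters before it, a convex function $h_3$ can alter this rate. Altering it in only one quadrant of the $(p,q)$ plane adds energy on every revolution.

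\subsection{Two kinds of orders}

Extend the independent words $\omega_k$ to all $k\in\mathbb Z$. Concatenate them, and replace each run of equal letters by one letter, assigned to the round in which the run starts. We call the result the \emph{reduced sequence}. By Assumption \ref{ass}, every letter occurs in it with bounded gaps.

Let $v$ be a word with no two adjacent letters equal, let $j$ be its last letter, and let $j'\ne j$. Number the occurrences of $j$ in the reduced sequence by $l\in\mathbb Z$. Let $g_l$ be the indicator that the sequence up to occurrence $l$ ends with $v$. Let $D_l$ be the indicator that this occurrence is followed by $j'$.

For bounded quantities $a_l$ of this stationary kind, let $[a_l]$ be the expected sum of $a_l$ over the occurrences in round $0$. By the ergodic theorem, it is almost surely the long run sum per round, so $[a_{l+1}]=[a_l]$. Define
\begin{equation}\label{eq:nu0}
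F(v)=[g_l],\qquad\nu_0(v,j')=[(g_l-g_{l-1})D_l].
\end{equation}
Note that $F(v)>0$ exactly when $v$ can occur in the reduced sequence.

\begin{lem}\label{lem:orders}
(Cyclic or correlated) After a relabeling of the letters, one of the following holds.
\begin{enumerate}
\item[(a)] The reduced sequence is always $\cdots123123\cdots$.
\item[(b)] $\nu_0(v,1)\ne0$ for some $v=j_0j_1\cdots j_n$ with $n\ge1$ and $j_n=3$.
\end{enumerate}
\end{lem}
\begin{proof}
If $v$ has one letter, then $\nu_0(v,j')=0$. So suppose that $\nu_0$ vanishes for all $v$ and $j'$. Since the gaps are bounded, for each $s\ge0$ the sequence $l\mapsto g_{l-s}$ is a finite sum of sequences of the same type as $l\mapsto g_l$. Hence $[g_{l-s}D_l]=[g_{l-s-1}D_l]$, and for every $H\ge1$,
\[
F(vj')=[g_lD_l]=\Big[g_l\cdot\frac1H\sum_{s=0}^{H-1}D_{l+s}\Big].
\]
The inner average tends almost surely to $F(jj')/F(j)$ as $H\to\infty$. Dominated convergence gives $F(vj')=F(v)F(jj')/F(j)$.

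If $F(jj')$ and $F(j'j)$ were both positive, then arbitrarily long words $jj'jj'\cdots$ could occur, contrary to Assumption \ref{ass}. So each of the three pairs of letters is traversed in at most one direction. Every letter has a successor, so the possible transitions form a cycle of length three.
\end{proof}

\subsection{A linear system that recognizes a word}

In this subsection and the next, fix $v$ as in Lemma \ref{lem:orders}(b). Let $W=\R^{n+2}$, with coordinates $w_0,\dots,w_n,w_*$ and coordinate vectors $e_0,\dots,e_n,e_*$. For $0<\eta\le\frac12$, we give $W$ the inner product
\[
\langle w,w'\rangle=\sum_{d=0}^n\eta^dw_dw_d'+\eta w_*w_*'.
\]
Define subspaces $V_1,V_2,V_3$ of $W$ by the following equations:
\begin{itemize}
\item $w_0=0$ on $V_3$;
\item for $d=1,\dots,n$: $w_d=w_{d-1}$ on $V_{j_{d-1}}$, and $w_d=0$ on $V_i$ for $i\notin\{j_{d-1},j_d\}$;
\item $w_*=w_0$ on $V_1$, and $w_*=0$ on $V_2$.
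\end{itemize}
Let $\Pi_i$ be the orthogonal projection onto $V_i$. It sets some coordinates to zero, and replaces each remaining group of tied coordinates by their weighted mean. As $\eta\to0$, it tends to the map that carries out the equations of $V_i$, in the order listed, as assignments to their left sides. We take this map as $\Pi_i$ when $\eta=0$. Put
\[
f_i=e_0+1_{\{i=j_0\}}e_1+1_{\{i=1\}}e_*,\qquad f=f_3 .
\]
Then $f_1\in V_1$, $f_2\in V_2$, $f\perp V_3$, and $e_n,e_*\in V_3$.

The \emph{linear system} has state $S=(w,\bar w,y)\in W\times W\times V_3$. It reads the words $\omega_k$, and receives an input $(a,\xi)\in\R\times V_3$ at each letter $3$. With $Y:=\Pi_3w+y$, its rules are
\begin{equation}\label{eq:lin}
\begin{array}{ll}
\text{letter }i\in\{1,2\}:& w\leftarrow\Pi_iw,\\
\text{letter }3:& w\leftarrow af+(1-\eta)Y+\xi,\quad y\leftarrow\eta Y-\xi,\\
\text{end of a round}:&(w,\bar w)\leftarrow(2w-\bar w,w).
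\end{array}
\end{equation}

\begin{claim}\label{claim:stable}
There is a $\lambda<1$ such that for all small $\eta\ge0$, every round with zero input contracts a suitable norm $|S|$ by the factor $\lambda$. These norms are equivalent uniformly in $\eta$.
\end{claim}
\begin{proof}
Let $\eta=0$. After one round $y=0$, and from then on letter $i$ applies $\Pi_i$. Every round contains a $3$, so $w_0=0$ after its last step. Two rounds later, $w_0$ and $\bar w_0$ vanish for good. The same argument then applies to $w_*$ and $w_1$, then to $w_2$, and so on. So there is an $H$ such that any $H$ rounds map every state to $0$.

There are finitely many words. So for small $\eta$, any $H$ rounds give a matrix of norm at most $\frac12$ in a fixed norm. Put $\lambda=2^{-1/H}$. Let $|S|$ be the supremum of $\lambda^{-k}\|MS\|$ over $k\ge0$ and over the matrices $M$ of $k$ rounds.
\end{proof}

So each bounded two-sided input gives exactly one bounded solution, and this solution depends only on past words and inputs. We single out two of them.
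\begin{itemize}
\item \emph{Solution A} has the constant input $(1,0)$. For a step $t$ with letter $3$, let $m_t$ be the value of $Y_n$ in solution A when $\eta=0$.
\item \emph{Solution B} has the input $(0,m_te_*)$.
\end{itemize}
Both are stationary from round to round. By Claim \ref{claim:stable}, as $\eta\to0$ they converge to their values at $\eta=0$, uniformly in time and in the words. The $m_t$ are bounded integers, since at $\eta=0$ the system has integer coefficients and finite memory.

Let $i_t$ be the letter of step $t$, and let $\Delta_t$ be $w$ before that step minus $w$ after it. Let $J_k$ be the sum of $\langle\Delta_t,f\rangle$ over the steps of round $k$ with $i_t=3$. We write $J^A_k$ and $J^B_k$ for its values in the two solutions.

\begin{lem}\label{lem:flux}
(Mean responses) For all small $\eta>0$,
\[
\mu:=-\E J^A_0>0\quad\text{and}\quad\nu:=\E J^B_0\ne0.
\]
\end{lem}
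\begin{proof}
\textbf{Step 1: Reduction to $\eta=0$.} If $i_t\ne3$, then $\Delta_t\perp f_{i_t}$. Summing over the steps of round $0$ gives
\[
J_0=\sum_t\langle\Delta_t,f_{i_t}\rangle=\sum_t(\Delta_t)_0+\eta I,\qquad
I:=\sum_{i_t=1}(\Delta_t)_*+\sum_{i_t=j_0}(\Delta_t)_1 .
\]
If $\bar w^k$ is the value of $\bar w$ in round $k$, then $\sum_t\Delta_t=2\bar w^0-\bar w^{-1}-\bar w^1$, which has mean zero. So $\E J_0=\eta\E I$. By continuity, it suffices to show that $\E I^A<0$ and $\E I^B\neq0$ at $\eta=0$.

\textbf{Step 2: The last rule of \eqref{eq:lin} does not affect these means.} Let $\eta=0$, and let $Z$ collect $(w,y)$ of both solutions at the start of round $0$. Since $m_t$ is linear in the state of solution A, the letters of a word $\omega$ act on $Z$ by an affine map $T_\omega$. The last rule adds $\bar w^1-\bar w^0$ to $w$, and this has mean zero. As $Z$ is independent of $\omega_0$, we get
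\[
\E Z=(\E T_{\omega_0})(\E Z).
\]
The same equation holds for the stationary solutions of the system without the last rule. As in Claim \ref{claim:stable}, long products of the linear parts of the $T_\omega$ vanish. So the linear part of $\E T_{\omega_0}$ is nilpotent, and the equation has only one solution. Finally, $I^A$ and $I^B$ are affine in $Z$, with coefficients depending only on $\omega_0$. Their means are thus the same in both systems.

\textbf{Step 3: Computation without the last rule.} In solution A, we have $y=0$ and $w_0=1$, and all coordinates of $w$ lie in $\{0,1\}$. Letter $1$ sets $w_*=1$, letter $2$ sets $w_*=0$, and letter $j_0$ sets $w_1=1$. So no term of $I^A$ is positive, and a term $-1$ appears in any two consecutive rounds. Hence $\E I^A<0$.

For $d\geq1$, the coordinate $w_d$ is copied from $w_{d-1}$ by letter $j_{d-1}$, kept by letter $j_d$, and erased by the third letter. By induction on $d$, at a letter $j_d$ we have $w_d=1$ exactly when the reduced sequence so far ends with $j_0\cdots j_d$. Thus $m_t=g_l$ throughout the $l$th run of the letter $3$.

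In solution B, only the coordinate $*$ can be nonzero. Letters $1$ and $2$ set $w_*=0$. The $l$th run of the letter $3$ starts with $y_*=-g_{l-1}$ and leaves $w_*=g_l-g_{l-1}$. This amount is counted in $I^B$ exactly when the next letter is $1$. Hence $\E I^B=\nu_0(v,1)\ne0$.
\end{proof}

We now fix $\eta>0$ so small that Claim \ref{claim:stable} and Lemma \ref{lem:flux} hold, and $|Y_n-m_t|\le\frac18$ at every letter $3$ in solution A. We also fix an integer $M$ that exceeds $|m_t|+1$ and $|Y_*|+1$ at all these steps.

\subsection{The three functions}

Let $X=\R\times W$. Let $h_1$ and $h_2$ be the indicator functions of $\R\times V_1$ and $\R\times V_2$. To define $h_3$, choose the following smooth functions:
\begin{itemize}
\item $\chi:\R\to\R$ has compact support, and $\chi(s)=s$ for $|s|\le M$;
\item $\psi:\R\to\R$ has compact support, and equals $m$ on $[m-\frac14,m+\frac14]$ for each integer $m$ with $|m|\le M$;
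\item $\sigma:\R^2\setminus\{0\}\to[0,1]$ is positively homogeneous of degree $0$ and not identically zero. Its support on the unit circle lies in the open positive quadrant.
\end{itemize}
For $(P,Q,Y)\in\R^2\times V_3$, let
\[
N(P,Q,Y)=\eta\,\sigma(P,Q)\,P^2\,\chi(Y_*/P)\,\psi(Y_n/P)
\]
if $P>0$, and let $N=0$ otherwise. As a function of $(P,Q,Y_*,Y_n)$, it is smooth away from the origin and positively homogeneous of degree $2$. It is supported where $|Q|$, $|Y_*|$ and $|Y_n|$ are at most a constant times $P$. So $\nabla N$ has a Lipschitz constant $L_N$, and $\|\nabla N\|\le C|P|$ for some $C$. The gradient of $\eta Y_*$ in $W$ is $e_*$, so for $P>0$ and integers $|m|\le M$,
\begin{equation}\label{eq:round}
\nabla_YN=\sigma(P,Q)Pm\,e_*\quad\text{if }|Y_*/P|<M\text{ and }|Y_n/P-m|<\tfrac14 .
\end{equation}

Let $\theta>0$ and $\epsilon\in\R$ be parameters, and put $\kappa=\theta^{3/2}$. For $(P,U)\in X$, write $Q=\langle U,f\rangle$ and define
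\[
\varphi(P,U)=\frac{1-\kappa}2P^2+\theta PQ+\frac\kappa2Q^2+\frac{1-\eta}2\|\Pi_3U\|^2+\epsilon\theta^2N\Big(P,Q,\frac{\Pi_3U}\theta\Big).
\]

\begin{lem}\label{lem:prox}
(The third function) If $|\epsilon|L_N\le\eta/2$ and $\theta$ is small, then $\nabla\varphi=\prox_{h_3}$ for a closed proper convex function $h_3$ whose only minimizer is $0$.
\end{lem}
\begin{proof}
By Moreau's theorem \cite{Mor65}, $\nabla\varphi$ is the proximal mapping of a closed proper convex function if $\varphi$ and $\frac12\|\cdot\|^2-\varphi$ are both convex. The last term of $\varphi$, and also its negative, become convex after adding
\[
\tfrac12\theta^2(P^2+Q^2)+\tfrac14\eta\|\Pi_3U\|^2 .
\]
Since $f\perp V_3$ and $\|f\|^2\le2$, we have $\|U\|^2\ge\frac12Q^2+\|\Pi_3U\|^2$. It is therefore enough that the matrices
\[
\begin{pmatrix}1-\kappa-\theta^2&\theta\\ \theta&\kappa-\theta^2\end{pmatrix}
\quad\text{and}\quad
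\begin{pmatrix}\kappa-\theta^2&-\theta\\-\theta&\frac12-\kappa-\theta^2\end{pmatrix}
\]
be positive definite. This holds for small $\theta$, because $\theta^2=o(\kappa)$.

The same bounds give $2\varphi(u)<\|u\|^2$ for $u\ne0$. By homogeneity, $\langle\nabla\varphi(u),u\rangle=2\varphi(u)$. So $0$ is the only fixed point of $\prox_{h_3}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We follow the two cases of Lemma \ref{lem:orders}.

\begin{proof}
\textbf{Case 1: The reduced sequence is cyclic.} Here a linear example suffices, as in \cite{CHYY16}. Regard $X=\mathbb C^2$ as a real space, and let $\varpi=e^{2\pi\mathrm i/3}$. For small $\theta>0$, let $h_j$ be the indicator function of $\mathbb Cb_j$, where $b_j=(1,\theta\varpi^{-j})/\sqrt{1+\theta^2}$. Then (i) and (ii) hold. With indices modulo $3$, the projection of $b_j$ onto $\mathbb Cb_{j+1}$ is $\beta b_{j+1}$, where
\[
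\beta=\frac{1+\theta^2\varpi}{1+\theta^2}=1+\theta^2\tau^2+O(\theta^4),\qquad\tau^2=\varpi-1,\quad\operatorname{Re}\tau>0.
\]
Let $c_0=b_j$, where $j$ ends some word in the support of $\mathcal D$. Each $c_k$ with $k\ge-1$ has the form $p_kb_j$ for such a letter $j$, and \eqref{eq:s} gives
\[
p_{k+1}=2\beta^{n_k}p_k-\beta^{n_k'}p_{k-1}.
\]
Here $n_k$ and $n_k'$ count the changes of letter when $\omega_k$ is preceded by the letter of $c_k$ and of $c_{k-1}$ respectively. They are bounded, at least $2$, and differ by at most $1$. So $a_k:=2n_k-n_k'\ge1$. Put $q_k=(p_k-p_{k-1})/\theta$ and $\rho_k=|p_k|+|q_k|$. Then
\[
p_{k+1}=p_k+\theta q_k+O(\theta^2\rho_k),\qquad q_{k+1}=q_k+\theta a_k\tau^2p_k+O(\theta^2\rho_k).
\]
The numbers $E_k=\operatorname{Re}(\bar\tau\bar p_kq_k)$ therefore satisfy
\[
E_{k+1}-E_k=\theta(\operatorname{Re}\tau)\big(|q_k|^2+a_k|\tau|^2|p_k|^2\big)+O(\theta^2\rho_k^2).
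\]
For small $\theta$, this is at least a fixed positive multiple of $\rho_k^2$, and hence of $|E_k|$. Since $E_0=0$ and $\rho_0=1$, the $E_k$ grow exponentially. So do the $\rho_k$, which gives (iii).

\medskip
\textbf{Case 2: Lemma \ref{lem:orders}(b) holds.} Use the three functions constructed above, so that (i) and (ii) hold by Lemma \ref{lem:prox}. Start from $c_0=(1,0)$. We will first fix $\epsilon$, and then take $\theta$ small. The constants $C$ and those in $O(\cdot)$ do not depend on $\theta$, on $k$ or on the words drawn. In Steps 1 and 2, they do not depend on $\epsilon\in[-1,1]$ either.

\textbf{Step 1: Slow and fast variables.} Let $z_W$ be the $W$ component of $z_3$. During round $k$, write
\[
c_k=(p_k,\theta\bar w),\qquad x=(x_{\R},\theta w),\qquad\Pi_3z_W=\theta y,\qquad q=\langle z_W,f\rangle .
\]
The $\R$ components of $z_1$ and $z_2$ are zero. So at a letter $3$, the argument $x+z_3=(P,U)$ satisfies $P=p_k$, $Q=q+\theta\langle w,f\rangle$ and $\Pi_3U=\theta Y$. Computing $\nabla\varphi$ shows that $S=(w,\bar w,y)$ obeys \eqref{eq:lin} exactly, with inputs
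\begin{equation}\label{eq:inputs}
a=p_k+\theta^{1/2}Q+\epsilon\theta\,\partial_QN,\qquad\xi=\epsilon\nabla_YN .
\end{equation}
The same step sets
\begin{equation}\label{eq:slowstep}
x_{\R}\leftarrow(1-\kappa)p_k+\theta Q+\epsilon\theta^2\partial_PN,\qquad q\leftarrow q+\theta\langle\Delta_t,f\rangle .
\end{equation}
Letters $1$ and $2$ do not change $x_{\R}$ or $q$.

Let $S_k$ and $\zeta_k=(p_k,q_k)$ be the values at the start of round $k$, and let $\rho_k=\|\zeta_k\|$. Rounds have bounded length and $\|\nabla N\|\le C|p_k|$. So by Claim \ref{claim:stable},
\[
|S_{k+1}|\le(\lambda+C\theta)|S_k|+C\rho_k,\qquad\|\zeta_{k+1}-\zeta_k\|\le C\theta(\rho_k+|S_k|).
\]
We have $S_0=0$ and $\rho_0=1$. For small $\theta$, induction gives $|S_k|\le\frac{2C}{1-\lambda}\rho_k$ for all $k$. After enlarging $C$, we obtain
\begin{equation}\label{eq:slowvar}
|Q-q_k|\le C\theta\rho_k,\qquad\|\zeta_{k-s}-\zeta_k\|\le\big((1+C\theta)^s-1\big)\rho_k\quad(0\le s\le k).
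\end{equation}
In particular $\rho_k>0$, and for small $\theta$,
\begin{equation}\label{eq:sums}
\sum_{s=0}^k\lambda^s\rho_{k-s}\le C\rho_k,\qquad\sum_{s=0}^k\lambda^s\|\zeta_{k-s}-\zeta_k\|\le C\theta\rho_k .
\end{equation}

\textbf{Step 2: The fast variables follow solutions A and B.} Fix $k$, and subtract $p_k$ times solution A from $S$. The difference solves \eqref{eq:lin} with inputs $(a-p_k,\xi)$. By Claim \ref{claim:stable}, \eqref{eq:inputs} and \eqref{eq:sums}, its size throughout round $k$ is at most
\[
C(\lambda^k+\theta^{1/2}+|\epsilon|)\rho_k .
\]
At a letter $3$ with $\sigma(p_k,Q)\ne0$, the support of $\sigma$ and \eqref{eq:slowvar} give $\rho_k\le Cp_k$. Suppose $|\epsilon|$ and $\theta$ are small and $k$ exceeds some fixed $k_0$. Then the coordinates $n$ and $*$ of $Y/p_k$ differ by less than $\frac18$ from those of $Y$ in solution A. So \eqref{eq:round} applies with $m=m_t$, and
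\[
\xi=\epsilon\,\sigma(p_k,Q)\,p_k\,m_te_* .
\]
This equation also holds when $\sigma(p_k,Q)=0$, since both sides vanish. We fix such an $\epsilon$, chosen so that also $|\epsilon|L_N\le\eta/2$ and $0<\epsilon\nu<\mu$.

Now also subtract $\epsilon\sigma(\zeta_k)p_k$ times solution B, and repeat the estimate from round $k_0$ onward. The function $(p,q)\mapsto\sigma(p,q)p$ is Lipschitz. So by \eqref{eq:slowvar} and \eqref{eq:sums}, the remaining inputs contribute $O(\theta^{1/2}\rho_k)$. The state at round $k_0$ contributes at most $C(\lambda(1+C\theta))^{k-k_0}\rho_k$. From \eqref{eq:slowstep}, we conclude that for all large $k$,
\begin{equation}\label{eq:slow}
\begin{aligned}
p_{k+1}&=p_k+\theta q_k+O(\theta^{3/2}\rho_k),\\
q_{k+1}&=q_k+\theta p_k\big(J_k^A+\epsilon\sigma(\zeta_k)J_k^B\big)+O(\theta^{3/2}\rho_k).
\end{aligned}
\end{equation}

\textbf{Step 3: The averaged equation spirals outward.} Replacing $J_k^A$ and $J_k^B$ by their means leads to
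\begin{equation}\label{eq:ode}
\dot p=q,\qquad\dot q=-(\mu-\epsilon\nu\sigma(p,q))\,p .
\end{equation}
Since $\epsilon\nu<\mu$, the polar angle $\phi$ satisfies $\dot\phi=\Omega(\phi)$ with $\Omega$ smooth and negative. Moreover,
\[
\frac d{dt}\,\frac12\log(\mu p^2+q^2)=\frac{\epsilon\nu\,\sigma(p,q)\,pq}{\mu p^2+q^2}=:\Lambda(\phi)
\]
is nonnegative and not identically zero. So there is a $\gamma_0>0$ such that $(\gamma_0-\Lambda)/\Omega$ has integral zero over $[0,2\pi]$. Let $u(\phi)$ be a periodic primitive of this function. Then
\[
L(p,q)=\tfrac12\log(\mu p^2+q^2)+u(\phi)
\]
is smooth on $\R^2\setminus\{0\}$, and increases at the constant rate $\gamma_0$ along \eqref{eq:ode}.

\textbf{Step 4: Almost sure growth.} The gradient of $L$ is homogeneous of degree $-1$. By Taylor's formula and \eqref{eq:slow},
\[
L(\zeta_{k+1})-L(\zeta_k)=\theta\big(\gamma_0+u_1(\zeta_k)(J_k^A+\mu)+u_2(\zeta_k)(J_k^B-\nu)\big)+O(\theta^{3/2}).
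\]
Here $u_1=p\,\partial_qL$ and $u_2=\epsilon\sigma u_1$ are smooth and homogeneous of degree $0$, so they change by $O(\theta)$ in one round. Summing over $H$ rounds gives
\[
L(\zeta_{k+H})-L(\zeta_k)\ge H\theta\big(\gamma_0-C\mathcal E_k-CH\theta-C\theta^{1/2}\big),
\]
where $C$ does not depend on $H$, and
\[
\mathcal E_k=\frac1H\Big|\sum_{s=0}^{H-1}(J^A_{k+s}+\mu)\Big|+\frac1H\Big|\sum_{s=0}^{H-1}(J^B_{k+s}-\nu)\Big| .
\]
The variables $J_k^A$ and $J_k^B$ are bounded stationary functions of the independent words, and they do not depend on $\theta$. By the ergodic theorem, we can fix $H$ with $C\,\E\mathcal E_0<\gamma_0/4$. We then take $\theta$ so small that also $CH\theta+C\theta^{1/2}<\gamma_0/4$. The ergodic theorem for $\mathcal E_0,\mathcal E_H,\mathcal E_{2H},\dots$ gives
\[
\liminf_{k\to\infty}L(\zeta_k)/k\ge\theta\gamma_0/2\quad\text{almost surely.}
\]
So $\rho_k$ grows exponentially. The first line of \eqref{eq:slow} gives $\theta\rho_k\le C(|p_k|+|p_{k+1}|)$, and (iii) follows.
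\end{proof}

\begin{rem}
(Symmetric and permuted sweeps) The space in Case 2 has dimension $n+3$. For the words $1323$ and $13231$, the sequence $g_l$ for $v=13$ alternates and $D_l=1-g_l$. So $\nu_0(13,1)=-1$. The nonquadratic function is the one updated twice, which is the situation excluded in \cite{STY15,LST16}.

For one uniform random permutation per round, a run of the letter $3$ starts in a given round with probability $\frac89$. With probability $\frac13$, the $3$ is in the middle, and then $g_lD_l=0$. Otherwise the two neighbors of the run lie in different permutations. The two letters that determine $g_{l-1}D_l$ always do. Given the positions of the letter $3$, such letters are independent and uniform on $\{1,2\}$. Hence
\[
\nu_0(13,1)=\tfrac59\cdot\tfrac14-\tfrac89\cdot\tfrac14=-\tfrac1{12}.
\]
Using $K$ sweeps per round multiplies these values by $K$. So all these methods diverge on a problem in $\R^4$.
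\end{rem}

\section{Convergence along a random walk}\label{sec:walk}

For a random walk, the next letter depends only on the present one, so the correlation exploited in Section \ref{sec:div} is absent. We now treat the center as an additional vertex $0$.

\subsection{Words from excursions}

Let $a_{ij}=a_{ji}\ge0$ be the weights of a connected graph on $\{0,1,\dots,r\}$, with loops allowed. Put $\pi_i=\sum_ja_{ij}$, and scale the weights so that $\pi_0=1$. The walk moves from $i$ to $j$ with probability $a_{ij}/\pi_i$. Let $\mathcal D$ be the law of the (possibly empty) word of vertices visited strictly between two successive visits to $0$. Let $\alpha_i$ be the probability that this word contains $i$.

We use some standard facts on electrical networks \cite{DS84}. The matrix $\mathcal L=\operatorname{diag}(\pi_1,\dots,\pi_r)-(a_{ij})_{i,j\ge1}$ is symmetric and positive definite. Let $\Gamma=\mathcal L^{-1}$, and put $\Gamma_{0i}=0$. Since $\mathcal L\mathbf 1=(a_{0l})_{l\ge1}$, we have for $i,j\ge1$ that
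\begin{equation}\label{eq:green}
\sum_l\frac{a_{jl}}{\pi_j}\Gamma_{li}=\Gamma_{ji}-\frac{1_{\{i=j\}}}{\pi_j},\qquad\sum_la_{0l}\Gamma_{li}=1 .
\end{equation}
So $\Gamma_{ji}/\Gamma_{ii}$ is the probability of reaching $i$ before $0$ from $j$, and $\alpha_i=1/\Gamma_{ii}$. Write $\|z\|_\Gamma^2=\sum_{i,j\geq1}\Gamma_{ij}\langle z_i,z_j\rangle$. As $\mathbf 1^{T}\mathcal L\mathbf 1\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\textstyle\|\sum_iz_i\|\le\|z\|_\Gamma .
\end{equation}

\subsection{Convergence of Algorithm \ref{alg}}

We measure the KKT residual by
\[
R_k^2=\|s_k\|^2+\sum_i\|c_k-\prox_{h_i}(c_k+z_i^k)\|^2 .
\]

\begin{thm}\label{thm:walk}
(Random walks) Let $\mathcal D$ be as above. Suppose a KKT pair $(x^*,z^*)$ exists and $h_i^*(z_i^0)<\infty$ for all $i$. If $\alpha_i>2/3$ for all $i$, then
\begin{enumerate}
\item[(i)] $(c_k,z^k)$ converges almost surely to a KKT pair, and
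\item[(ii)] there is a $C$ depending only on the weights such that
\[
\sum_{k\ge0}\E R_k^2\le C\big(\|c_0-x^*\|^2+\|z^0-z^*\|^2+G_0\big),
\]
where $G_k=\sum_i\big(h_i^*(z_i^k)-h_i^*(z_i^*)-\langle x^*,z_i^k-z_i^*\rangle\big)$.
\end{enumerate}
If instead $\alpha_i\le2/3$ for some $i$, there are a problem on $\R$ and a starting point satisfying the other hypotheses for which $\inf_k\E R_k^2>0$.
\end{thm}

The condition on $z^0$ holds after one preliminary sweep over all the functions.

\begin{proof}
Shift $(x^*,z^*)$ to the origin, so that $G_k=\sum_ih_i^*(z_i^k)\ge0$. Choose $\beta<3/2$ such that $\delta:=\beta-\max_i\Gamma_{ii}>0$. Note that $\beta>1$.

\textbf{Step 1: One round.} When the walk is at vertex $j$, let
\begin{equation}\label{eq:V1}
V=\|z\|_\Gamma^2+2\sum_i\Gamma_{ji}\big(\langle x,z_i\rangle-h_i^*(z_i)\big)+\beta\Psi .
\end{equation}
For $j\ge1$, let $\hat z$ be $z$ with $z_j$ replaced by $z_j+x$. Then
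\begin{equation}\label{eq:V2}
V=\|\hat z\|_\Gamma^2+(\beta-\Gamma_{jj})\|x\|^2+2\sum_i(\beta-\Gamma_{ji})h_i^*(z_i).
\end{equation}
Thus $V\geq0$ at every vertex. A step with letter $j$ leaves $\hat z$ unchanged. By \eqref{eq:V2} and Claim \ref{claim:descent}, it decreases $V$ by at least $\delta\|x^+-x\|^2$.

After this step, $\langle x,z_j\rangle-h_j^*(z_j)=h_j(x)\ge0$. By \eqref{eq:green} and \eqref{eq:V1}, the move out of $j$ changes $V$ by $-2h_j(x)/\pi_j\le0$ in conditional mean. The first move of the round, out of $0$, changes it by $2\langle c_k-s_k,s_k\rangle-2G_k$ in conditional mean.

Let $T_k$ be the sum of $\|x^+-x\|^2$ over round $k$, and let $\E_k$ denote expectation given the earlier rounds. Optional stopping for nonnegative supermartingales, at the return to $0$, gives
\begin{multline*}
\E_k\big(\|z^{k+1}\|_\Gamma^2+\beta\|c_{k+1}\|^2+2\beta G_{k+1}+\delta T_k\big)\\
\le\|z^k\|_\Gamma^2+\beta\|c_k-s_k\|^2+2\langle c_k-s_k,s_k\rangle+2(\beta-1)G_k .
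\end{multline*}

\textbf{Step 2: A Lyapunov function.} Define
\[
\Phi_k=\|z^k\|_\Gamma^2+\beta\|c_k\|^2-(\beta-1)\|c_{k-1}\|^2+2\beta G_k .
\]
By \eqref{eq:s}, $2\langle c_k,s_k\rangle=\|c_{k-1}\|^2-\|c_k\|^2-\|s_k\|^2$. So Step 1 becomes
\begin{equation}\label{eq:lyap}
\E_k\Phi_{k+1}\le\Phi_k-(3-2\beta)\|s_k\|^2-2G_k-\delta\,\E_kT_k .
\end{equation}
From $\|c_{k-1}\|^2\le2\|c_k\|^2+2\|s_k\|^2$ and \eqref{eq:cs},
\begin{equation}\label{eq:coercive}
\Phi_k\ge(3-2\beta)\|z^k\|_\Gamma^2+(2-\beta)\|c_k\|^2 .
\end{equation}

\textbf{Step 3: Proof of (ii).} For each $i$, fix a simple path from $0$ to $i$. With a probability that depends only on the weights, round $k$ begins along this path. The map $x\mapsto x-\prox_{h_i}(x+z_i^k)$ is nonexpansive. So on this event, $\|c_k-\prox_{h_i}(c_k+z_i^k)\|$ is at most $\|s_k\|$ plus the sum of $\|x^+-x\|$ along the path. Hence $R_k^2\le C(\|s_k\|^2+\E_kT_k)$. Summing \eqref{eq:lyap} gives (ii).

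\textbf{Step 4: Proof of (i).} We use the stochastic Fej\'er argument, as in \cite{CP15}. By \eqref{eq:lyap} and \eqref{eq:coercive}, almost surely $\Phi_k$ converges, the iterates are bounded, and $s_k$, $G_k$ and $R_k$ tend to zero. In the original coordinates, this means that
\[
\|z^k-z^*\|_\Gamma^2+\|c_k-x^*\|^2\quad\text{converges.}
\]
Almost surely this holds for a countable dense set of KKT pairs at once, and therefore for all KKT pairs. Since $R_k\to0$, any cluster point is a KKT pair. Taking it as $(x^*,z^*)$ gives (i).

\textbf{Step 5: Sharpness.} Suppose $\alpha:=\alpha_i\le2/3$. Let $h_i$ be the indicator function of $\{0\}\subset\R$, let the other functions be zero, and let $c_0=1$ and $z^0=0$. Then $c_{k+1}=0$ with probability $\alpha$, and $c_{k+1}=2c_k-c_{k-1}$ otherwise. Also $R_k^2=s_k^2+c_k^2$. For $B_k=R_k^2-(1-\alpha)c_{k-1}^2$, a direct computation gives
\[
\E_kB_{k+1}=B_k+(2-3\alpha)s_k^2 .
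\]
Thus $\E R_k^2\ge\E B_k\ge B_0=\alpha>0$.
\end{proof}

\begin{rem}
(Sampling with replacement) At each tick, use each function with probability $p$, or move the center with probability $p_0=1-rp>0$. This is a walk of the above kind, with $\alpha_i=p/(p+p_0)$. The condition of Theorem \ref{thm:walk} is $p_0<p/2$, that is, more than $2r$ steps per center on average.
\end{rem}

\begin{rem}
(Agents on a network) Let $r$ agents form a connected graph with unit weights, and join vertex $0$ to agent $1$ by an edge of weight $1/(2r)$. After scaling, $\Gamma_{ii}$ is the effective resistance between $i$ and $0$, which is at most $1+\frac{r-1}{2r}<\frac32$. So Theorem \ref{thm:walk} applies. Agent $i$ stores $z_i$, agent $1$ also stores the center, and the single vector $x$ is passed between neighbors. By \eqref{eq:s}, moving the center is the local update $(c,x)\leftarrow(x,2x-c)$.
\end{rem}

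\end{document}
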